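# SHARES WITHOUT THE WHOLE PATH: WINDOWS, HEIGHT, AND MINIMAX RATES FOR BOUNDED GAMES WITH PRECEDENCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When some edits of a sentence must precede others, their joint effect on a language model is divided among them by a precedence-constrained Shapley value. The usual estimator averages walkers, each of which evaluates all $K+1$ sentences along one ordering of the $K$ edits. We replace the walker by a probe, which evaluates one edited sentence and informs every share. Suppose that the interaction and the variance over contexts are bounded at every node of the lattice, and that no chain of prerequisites has more than $h\ge2$ edits. With $N$ evaluations and a known composite effect, the worst-case mean squared error of a share falls from order $K/N$ to $\sqrt{hK}/N$, and to $(\log K)^2/N$ when $h=2$. The error summed over shares falls from $K^2/N$ to $hK\log(eK/h)/N$. We also give a finite-sample bound, under second moments only, when the composite effect is estimated. All three rates are optimal up to constants among adaptive estimators, in the worst case over orders of height at most $h$. This holds for large $K$ and budgets from order $K$ to $e^{\sqrt K/4}$.

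## 1 INTRODUCTION

Take the sentence *The pilot lands the plane* and three edits: put the verb in the past, swap *landed* for *crashed*, and swap *plane* for *glider*. The second edit has to wait for the first, while the third can go anywhere. To measure the third, we could compare the sentences just before and just after it. Yet every sentence on the path says something about it, because it could have been made earlier or later. We ask how many evaluations this freedom saves.

Anonymous (2026) defines the share of an edit as its Shapley value under precedence constraints (Faigle & Kern, 1992) and estimates it with a *walker*, one admissible ordering read at every node. Proposition 3.3 of that paper expands the walker's error asymptotically, for sub-Gaussian steps, into sampling noise, a bias and an interaction. Only averaging over orderings removes the interaction, and each new ordering costs about $K$ nodes.

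Without constraints this cost can be avoided. Estimators that reuse each evaluation for all players reach total squared error $O(K/N)$ on bounded games (Chen et al., 2025; Li et al., 2026). Their weights rely on the symmetry of the full subset lattice. A precedence order destroys that symmetry, and even counting its admissible orderings is #P-complete (Brightwell & Winkler, 1991). To our knowledge, no worst-case rate better than that of permutation sampling has been established for general orders. We find the optimal rates as functions of the *height*, the number of edits in the longest chain of prerequisites (Table 1).

**Contributions.**

1. **The window of an edit** (§2): a formula for every share with weights read off a single ordering, and a bound on these weights in terms of the height.
2. **The probe and its readout** (§3): a polynomial-time estimator for every precedence order, with a finite-sample bound in which interaction and context noise shrink together.
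3. **Matching lower bounds** (§4): for large $K$ and the stated budgets, orders on which no estimator improves these rates by more than a constant factor.

Table 1: Worst-case mean squared error with $N$ evaluations, in units of $\beta^2/N$ and up to constants. The games are deterministic and lie within $\beta$ of a known additive game. The last two rows are minimax in the range of Theorem 4.1.

| | one share | sum over shares |
|---|---|---|
| mean of walkers | $K$ | $K^2$ |
| probes, $h=2$ | $\log^2K$ | $K\log K$ |
| probes, $3\le h\le K$ | $\sqrt{hK}$ | $hK\log(eK/h)$ |

## 2 THE WINDOW OF AN EDIT

### 2.1 Shares and interaction

Let $\prec$ be a strict partial order on $[K]$ of height at most $h$, where $2\le h\le K$. A *node* is a set of edits that contains the prerequisites of its members. Throughout, $\pi$ is a uniformly random admissible ordering, $\pi(s)$ is its $s$-th edit, $S_s$ is the set of its first $s$ edits, and $P_k$ is the set of edits before $k$. We write $H_n:=\sum_{i\le n}1/i$.

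One forward pass returns the state $\mathbf e(S,\mathbf c)\in\mathbb R^d$ of node $S$ in context $\mathbf c$. The effect
$$\boldsymbol\Delta_S(\mathbf c):=\mathbf e(S,\mathbf c)-\mathbf e(\emptyset,\mathbf c)$$
has mean $\boldsymbol\mu_S$ and covariance $\Sigma_S$ over contexts. A star marks the composite edit $S=[K]$. We assume $\boldsymbol\mu^*\ne\mathbf 0$ and state all bounds in units with $\|\boldsymbol\mu^*\|=1$. The *share* of edit $k$ is
$$\phi_k:=\langle\boldsymbol\nu_k,\boldsymbol\mu^*\rangle,\qquad \boldsymbol\nu_k:=\mathbb E\,[\boldsymbol\mu_{P_k\cup\{k\}}-\boldsymbol\mu_{P_k}].$$

Fix any *baseline* vectors $\mathbf u_1,\dots,\mathbf u_K$ and put $\mathbf u_S:=\sum_{k\in S}\mathbf u_k$. The *interaction* at $S$ is $\boldsymbol\epsilon_S:=\boldsymbol\mu_S-\mathbf u_S$. Our bounds use
$$\beta:=\max_S|\langle\boldsymbol\epsilon_S,\boldsymbol\mu^*\rangle|,\qquad \bar\beta:=\max_S\|\boldsymbol\epsilon_S\|,\qquad \sigma^2:=\max_S\|\Sigma_S\|_{\rm op}.\tag{1}$$
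With the zero baseline, $\beta$ is the largest absolute value of the game. The baseline may also be the mean steps of an independent pilot walker, and our results then hold conditionally on the pilot. If the mean effects are additive and the baseline is exact, then $\beta=\bar\beta=0$.

### 2.2 From a step to a window

**Definition 2.1** (Window, weights). *Let $p_k$ be the position of $k$ in $\pi$. Let $a_k$ be the position of its last prerequisite, or $0$ if it has none. Let $b_k+1$ be the position of the first edit that requires $k$, with $b_k=K$ if there is none. The* window *of $k$ is $\{a_k+1,\dots,b_k\}$, of length $\ell_k:=b_k-a_k$. For $0\le s\le K$, the* weight *of node $S_s$ for edit $k$ is*
$$\lambda_{k,s}:=\begin{cases}1/(s-a_k),&p_k\le s\le b_k,\\ -1/(b_k-s),&a_k\le s<p_k,\\ 0,&\text{otherwise.}\end{cases}$$

The window lists the positions to which $k$ can move while the other edits keep their order. When $\ell_k=1$, the weights form the walker's step. Without constraints they are $1/s$ and $-1/(K-s)$, the familiar sample-reuse weights (Li & Yu, 2024).

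**Lemma 2.2** (A window replaces a step). *For every scalar or vector function $f$ on the nodes,*
$$\mathbb E\sum_{s=0}^K\lambda_{k,s}f(S_s)=\mathbb E\,[f(P_k\cup\{k\})-f(P_k)].$$

### 2.3 Few windows are short

A long window spreads its weight over many nodes, so a sparse sample of the path is enough for it. Short windows are the expensive ones, and the height limits their number.

**Lemma 2.3** (Height controls the windows). $\ \sum_{k}\mathbb E[1/\ell_k]\le h$.

Equality holds for a chain, whose height is $K$. Both lemmas are proved in Appendix A.

## 3 THE PROBE AND ITS READOUT

### 3.1 Choosing one node

We score the nodes of an ordering without running the model:
$$\rho_s(\pi):=\begin{cases}\max\Big\{\sqrt{\tfrac h{K+1}},\ \max_k\sqrt{|\lambda_{k,s}|/\ell_k}\Big\},&h\ge3,\\[6pt] \max\Big\{\tfrac{H_{K+1}}{K+1},\ \tfrac1{s+1},\ \tfrac1{K-s+1}\Big\},&h=2.\end{cases}\tag{2}$$
All scores lie in $(0,1]$. Put $R(\pi):=\sum_{s=0}^K\rho_s(\pi)$.

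**Definition 3.1** (Probe). *Draw independent uniform admissible orderings $\pi_0,\dots,\pi_K$, and let $\bar R$ be the mean of the $R(\pi_i)$. Choose one pair $(i,s)$ with probability proportional to $\rho_s(\pi_i)$. The* probe *consists of the node $S:=S_s(\pi_i)$ and the weights*
$$W_k:=\bar R\,\lambda_{k,s}(\pi_i)/\rho_s(\pi_i),\qquad k\in[K].$$

A uniform admissible ordering can be drawn exactly in expected time $O(K^3\log K)$ (Huber, 2006), so a probe takes expected polynomial time. Its quality is described by two numbers:
$$\Lambda:=\begin{cases}\log^2(eK),&h=2,\\ \sqrt{hK},&h\ge3,\end{cases}\qquad\qquad \Gamma:=hK\log(eK/h).$$

**Proposition 3.2** (One node serves every edit). *For every $k$ and every function $f$ on the nodes,*
$$\mathbb E[W_kf(S)]=\mathbb E\,[f(P_k\cup\{k\})-f(P_k)].$$
*Moreover, $\max_k\mathbb EW_k^2\le24\Lambda$ and $\sum_k\mathbb EW_k^2\le15\Gamma$.*

### 3.2 Probes for the population

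**Definition 3.3** (Readout). *Draw $T$ independent probes $(S^t,W^t)$, each with a fresh context $\mathbf c_t$. Let $\hat{\boldsymbol\mu}$ and $\hat{\boldsymbol\mu}'$ be the mean composite effects over two further independent sets of $T$ contexts. Put*
$$\hat{\boldsymbol\nu}_k:=\mathbf u_k+\frac1T\sum_{t=1}^TW_k^t\big(\boldsymbol\Delta_{S^t}(\mathbf c_t)-\mathbf u_{S^t}\big),\qquad \hat\phi_k:=\frac{\langle\hat{\boldsymbol\nu}_k,\hat{\boldsymbol\mu}\rangle}{\langle\hat{\boldsymbol\mu}',\hat{\boldsymbol\mu}\rangle},$$
*with $\hat\phi_k:=0$ if the denominator vanishes.*

The readout uses at most $6T$ forward passes, whatever $K$ is, and does not need to know $\|\boldsymbol\mu^*\|$.

**Theorem 3.4** (Probes estimate the population). *Let the order have height at most $h$, with $2\le h\le K$. Let the contexts be i.i.d. and the effects have finite second moments, and define $\beta,\bar\beta,\sigma$ by (1). The following hold for all $T\ge1$.*

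*(a) If $\boldsymbol\mu^*$ is known, $\tilde\phi_k:=\langle\hat{\boldsymbol\nu}_k,\boldsymbol\mu^*\rangle$ uses at most $2T$ passes, is unbiased, and satisfies*
$$\max_k\mathbb E(\tilde\phi_k-\phi_k)^2\le\frac{24\Lambda(\beta^2+\sigma^2)}T,\qquad \mathbb E\|\tilde\phi-\phi\|^2\le\frac{15\Gamma(\beta^2+\sigma^2)}T.$$

*(b) In general, put $\sigma_*^2:=\|\Sigma^*\|_{\rm op}$, $\tau:=\operatorname{tr}\Sigma^*/T$ and $\eta^2:=\beta^2+\sigma^2+\tau(\bar\beta^2+\sigma^2)$. The event $\mathcal E:=\{\langle\hat{\boldsymbol\mu}',\hat{\boldsymbol\mu}\rangle\ge\frac12\}$ fails with probability at most $4(2+\tau)\sigma_*^2/T$, and*
$$\mathbb E\big[(\hat\phi_k-\phi_k)^2\mathbf 1_{\mathcal E}\big]\le\frac{96\Lambda\eta^2+4(1+\tau)\sigma_*^2\|\boldsymbol\nu_k\|^2}{T},\tag{3}$$
$$\mathbb E\big[\|\hat\phi-\phi\|^2\mathbf 1_{\mathcal E}\big]\le\frac{60\Gamma\eta^2+4(1+\tau)\sigma_*^2\sum_k\|\boldsymbol\nu_k\|^2}{T}.\tag{4}$$

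*(c) Suppose $\mathbb P(\mathcal E^c)\le1/8$ and the right side of (3) is at most $\varepsilon^2/8$ for every $k$. Then, with probability at least $1-\delta$, the coordinatewise median of $\lceil8\log(K/\delta)\rceil$ independent readouts is within $\varepsilon$ of every share.*

Appendix A gives the proof. Three features distinguish this result from Proposition 3.3 of Anonymous (2026).

**The interaction shrinks with the sample.** The target is $\phi_k$ itself, and $\beta$ enters at the same rate as the context noise. No tail condition or limit $\tau\to0$ is needed. Interaction orthogonal to $\boldsymbol\mu^*$ enters $\eta^2$ only through the product $\tau\bar\beta^2$.

**The height sets the cost.** For a deterministic game and $\varepsilon\le\beta$, part (c) recovers all shares to within $\varepsilon$ from
$$O\big(\Lambda\,(\beta/\varepsilon)^2\log(K/\delta)\big)\tag{5}$$
evaluations. The corresponding bound for walkers has $K$ in place of $\Lambda$ (Maleki et al., 2013). For fixed $h$, $\beta/\varepsilon$ and $\delta$, and large $K$, (5) is less than the length of one path.

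**Sizes are measured at nodes.** A walker's error depends on the variation of single steps, which can be much smaller than $\beta$ and $\sigma$. Walkers can therefore still win on a particular game. If bounds on the parameters are known, the two methods combine: clip the walkers' estimate to within $\varepsilon$ of the median in (c). On the event in (c), clipping never increases the error of a share and caps it at $2\varepsilon$.

To make the shares sum to one, add $(1-\sum_j\hat\phi_j)/K$ to each. This subtracts from every error the mean error. It cannot increase the total squared error, and it multiplies the largest mean squared error by at most four.

## 4 THE RATES CANNOT BE IMPROVED

For a given order, let $\mathcal M(\beta,\sigma)$ be the class of one-dimensional models with $\mathbf e(\emptyset,\cdot)=0$, $\mathbf e([K],\cdot)=1$, and
$$\big|\boldsymbol\mu_S-|S|/K\big|\le\beta,\qquad \Sigma_S\le\sigma^2\qquad\text{at every node.}$$
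Theorem 3.4(a) applies to this class with the baseline $\mathbf u_k=1/K$.

An *estimator with budget $N$* knows the order, $\beta$ and $\sigma$. It learns about the model and the contexts only through at most $N$ forward passes. It may be biased, randomised and adaptive, and it may reuse contexts.

**Theorem 4.1** (Lower bounds). *There are universal constants $c>0$ and $K_0$ such that the following hold for $K\ge K_0$, $2\le h\le K$, $\beta>0$ and $\sigma\ge0$. In each part the order has height at most $h$ and depends only on $K$ and $h$.*

*(a) There is an order on which every estimator with budget $K\max\{1,\sigma^2/\beta^2\}\le N\le e^{\sqrt K/4}$ satisfies*
$$\sup_{\mathcal M(\beta,\sigma)}\max_k\mathbb E(\hat\phi_k-\phi_k)^2\ge c\,\Lambda(\beta^2+\sigma^2)/N.$$

*(b) There is an order on which every estimator with a budget in the same range satisfies*
$$\sup_{\mathcal M(\beta,\sigma)}\mathbb E\|\hat\phi-\phi\|^2\ge c\,\Gamma(\beta^2+\sigma^2)/N.$$

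*(c) Let $h\ge3$, $0<\delta\le1/20$, $0<\varepsilon\le\beta/600$ and $(\beta/\varepsilon)^2\log(K/\delta)\le e^{\sqrt K/4}$. There is an order on which any estimator with $\mathbb P(\max_k|\hat\phi_k-\phi_k|>\varepsilon)\le\delta$ throughout $\mathcal M(\beta,0)$ needs*
$$N\ge c\sqrt{hK}\,(\beta/\varepsilon)^2\log(K/\delta).$$

Appendix B gives the proof. Parts (a) and (b) match Theorem 3.4(a), and part (c) matches (5).

**Why height three is different.** At height two every window touches an end of the path. At height three an edit can be squeezed between many prerequisites and many dependants. An order can contain about $\sqrt K$ such edits, with short windows that rarely overlap, and each then needs its own evaluations.

**Walkers miss these rates.** Call an edit *free* if it is comparable to no other. At least half of the edits in our hard orders are free. Consider the model $\mathbf e(S,\mathbf c)=|S|/K+\beta(-1)^{|S|}$ for $0<|S|<K$, with the prescribed end values.

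A free edit has a uniform position, so its share is $1/K$ by telescoping. Unless it comes first or last, its step differs from $1/K$ by $2\beta$. The mean of $m$ independent walkers, which make $m(K-1)+2$ evaluations, therefore has mean squared error at least $4\beta^2(1-2/K)/m$ on each free edit. On any model in $\mathcal M(\beta,0)$ this error is at most $4\beta^2/m$. This gives the first row of Table 1.

## 5 RELATED WORK

**Estimating Shapley values.** Permutation sampling is analysed by Castro et al. (2009) and Maleki et al. (2013). Štrumbelj & Kononenko (2010) pair each ordering with fresh data. Reusing an evaluation for all players is developed by Wang & Jia (2023), Kolpaczki et al. (2024) and Li & Yu (2024). For bounded unconstrained games, Li et al. (2026) obtain Euclidean error $\varepsilon$ from $O(K\varepsilon^{-2}\log(1/\delta))$ evaluations. Our probe applies this idea inside each window, and the square root in (2) follows the sampling law of Li & Yu (2024) and Chen et al. (2025). Subtracting a baseline is the usual control variate (Witter et al., 2025).

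**Precedence constraints.** The value is due to Faigle & Kern (1992), and Frye et al. (2020) use restricted orderings for feature attribution. Lee et al. (2026a;b) add priorities and estimate the resulting values from sampled orderings, also with linear and quadratic surrogates. The projection game and the walker are from Anonymous (2026). We add the window estimator, its bounds in terms of the height, and the orders that make those bounds tight.

**Tools.** Windows are a known device in the study of linear extensions; see, for example, Aires & Kahn (2025). Lemma 2.3 is an elementary fact about them, for which we claim no priority. Definition 3.1 uses resampled importance sampling (Talbot et al., 2005), and the ratio in Definition 3.3 is a split-sample estimator (Angrist & Krueger, 1995). The lower bounds use the van Trees argument (Gill & Levit, 1995), random signs as in lower bounds for numerical integration (Bakhvalov, 1959), and the cost of identifying many noisy bits (cf. Feige et al., 1994). We prove the versions we need.

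## 6 CONCLUSION

**Limitations.** The guarantees concern bounds at nodes and the uniform law on admissible orderings. Optimality is in the worst case over games and over orders of a given height, and is proved with the composite effect known. The gain disappears when $h$ is comparable to $K$. We report no experiments, and our constants do not establish a gain on lattices of six or sixteen edits.

Every node in an edit's window carries information about its share, and an order of small height has few short windows. For bounded games, these two facts reduce the factor $K$ paid by walkers to $\sqrt{hK}$, or to $\log^2K$ at height two. In the range of Theorem 4.1, only constant factors remain to be gained.

## REFERENCES

M. Aires and J. Kahn. Balancing extensions in posets of large width. Preprint, 2025.

J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 1995.

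Anonymous. Concept geometry in language models: Cones, edits, and compositional paths. Submitted to ICLR 2027, 2026.

N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

G. Brightwell and P. Winkler. Counting linear extensions. *Order*, 1991.

J. Castro, D. Gómez, and J. Tejada. Polynomial calculation of the Shapley value based on sampling. *Computers & Operations Research*, 2009.

T. Chen, A. Seshadri, M. J. Villani, et al. A unified framework for provably efficient algorithms to estimate Shapley values. In *NeurIPS*, 2025. arXiv:2506.05216.

U. Faigle and W. Kern. The Shapley value for cooperative games under precedence constraints. *International Journal of Game Theory*, 1992.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

C. Frye, C. Rowat, and I. Feige. Asymmetric Shapley values: Incorporating causal knowledge into model-agnostic explainability. In *NeurIPS*, 2020.

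R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

M. Huber. Fast perfect sampling from linear extensions. *Discrete Mathematics*, 2006.

P. Kolpaczki, V. Bengs, M. Muschalik, and E. Hüllermeier. Approximating the Shapley value without marginal contributions. In *AAAI*, 2024.

K. Lee, Z. Liu, W. Tang, and Y. Zhang. Priority-aware Shapley value. arXiv:2602.09326, 2026a.

K. Lee, Z. Liu, W. Tang, and Y. Zhang. Generalized priority-aware Shapley value. arXiv:2605.15018, 2026b.

W. Li and Y. Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. In *NeurIPS*, 2024.

W. Li, Y. Yu, and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. In *ICML*, 2026. arXiv:2604.08438.

S. Maleki, L. Tran-Thanh, G. Hines, T. Rahwan, and A. Rogers. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265, 2013.

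E. Štrumbelj and I. Kononenko. An efficient explanation of individual classifications using game theory. *JMLR*, 2010.

J. Talbot, D. Cline, and P. Egbert. Importance resampling for global illumination. In *Eurographics Symposium on Rendering*, 2005.

J. T. Wang and R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. In *AISTATS*, 2023.

R. T. Witter, Y. Liu, and C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. In *NeurIPS*, 2025.

## A PROOF OF THEOREM 3.4

**The window weights are unbiased (Lemma 2.2).** Fix $k$, drop its subscript from $a,b,p,\ell$, and condition on the relative order of the other edits. Let $Q_j$ be the set of the first $j$ of them. The conditioning fixes $a$ and $b$ and leaves $p$ uniform on $\{a+1,\dots,b\}$.

Let $a\le s\le b$. With probability $(s-a)/\ell$ we have $p\le s$, and then $S_s=Q_{s-1}\cup\{k\}$. With probability $(b-s)/\ell$ we have $p>s$, and then $S_s=Q_s$. The conditional mean of $\sum_s\lambda_{k,s}f(S_s)$ is therefore
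$$\frac1\ell\sum_{s=a+1}^{b}f(Q_{s-1}\cup\{k\})-\frac1\ell\sum_{s=a}^{b-1}f(Q_s).$$
This is also the conditional mean of $f(P_k\cup\{k\})-f(P_k)$, since $P_k=Q_{p-1}$. The same probabilities give, for $r>0$,
$$\mathbb E\Big[\sum_s|\lambda_{k,s}|^r\ \Big|\ \ell_k\Big]=\frac2{\ell_k}\sum_{i=1}^{\ell_k}i^{1-r}.\tag{6}$$

**Few edits end their window (Lemma 2.3).** Let $z(k)\in[1,h]$ be the size of the longest chain ending at $k$. By telescoping,
$$\sum_{s=1}^{K-1}\big[z(\pi(s+1))-z(\pi(s))\big]\le h-1.$$
Fix $s$. On the orderings where $\pi(s)$ and $\pi(s+1)$ are incomparable, swapping them is a bijection that negates the $s$-th term. These orderings contribute zero to its mean. On all other orderings $\pi(s)\prec\pi(s+1)$, and the term is at least one. Hence the expected number of $s$ with $\pi(s)\prec\pi(s+1)$ is at most $h-1$.

Now $p_k=b_k$ exactly when $k$ is last or is directly followed by an edit that requires it. Since $p_k$ is conditionally uniform on the window,
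$$\sum_k\mathbb E[1/\ell_k]=\sum_k\mathbb P(p_k=b_k)\le h.$$

The function $x\log(e/x)$ is concave and increasing on $(0,1]$, and $H_\ell\le\log(e\ell)$. So (6) with $r=2$ and Jensen's inequality give
$$\mathbb E\sum_{k,s}\lambda_{k,s}^2=2\sum_k\mathbb E\frac{H_{\ell_k}}{\ell_k}\le2h\log(eK/h).\tag{7}$$

**One node keeps the mean (Proposition 3.2).** Given the orderings, the probe chooses $(i,s)$ with probability $\rho_s(\pi_i)/((K+1)\bar R)$. The conditional mean of $W_kf(S)$ is thus
$$\frac1{K+1}\sum_{i,s}\lambda_{k,s}(\pi_i)f(S_s(\pi_i)),$$
and Lemma 2.2 gives the first claim.

Put $V_k(\pi):=\sum_s\lambda_{k,s}^2/\rho_s$. The same computation and exchangeability give $\mathbb EW_k^2=\mathbb E[\bar R\,V_k(\pi_0)]$. Since $R(\pi_0)\le K+1$ and the other orderings are independent of $\pi_0$,
$$\mathbb EW_k^2\le(1+\mathbb ER)\,\mathbb EV_k.\tag{8}$$

**The second moments for $h\ge3$.** Fix $\pi$, and put $G:=\sum_k1/\ell_k$ and $m_s:=\max_k|\lambda_{k,s}|/\ell_k$. For each $k$, the nonzero $|\lambda_{k,s}|$ are reciprocals of positive integers, each occurring at most twice. For $t>0$, at most $2/(t\ell_k)$ indices $s$ therefore have $|\lambda_{k,s}|/\ell_k\ge t$. So at most $2G/t$ indices have $m_s\ge t$, and the $j$-th largest $m_s$ is at most $2G/j$. It follows that
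$$R\le\sqrt{h(K+1)}+\sum_{j=1}^{K+1}\sqrt{2G/j}\le\sqrt{h(K+1)}+2\sqrt{2G(K+1)}.$$
Lemma 2.3, Jensen's inequality and $K+1\le3K/2$ give $1+\mathbb ER\le6\sqrt{hK}$.

Since $\rho_s\ge\sqrt{|\lambda_{k,s}|/\ell_k}$, equation (6) with $r=3/2$ yields
$$\mathbb EV_k\le\mathbb E\Big[\frac2{\sqrt{\ell_k}}\sum_{i\le\ell_k}i^{-1/2}\Big]\le4.$$
Since $\rho_s\ge\sqrt{h/(K+1)}$, equation (7) yields $\sum_k\mathbb EV_k\le2\sqrt{h(K+1)}\log(eK/h)$. Substituting in (8) gives $24\Lambda$ and $15\Gamma$.

**The second moments for $h=2$.** Write $H:=H_{K+1}$, so that $H\le\log(eK)+1/3\le1.2\log(eK)$. Summing the three entries in (2) gives $1+R\le4H$.

Every edit is minimal or maximal, so $a_k=0$ or $b_k=K$. Wherever $\lambda_{k,s}\ne0$ we thus have $\min\{s,K-s\}\le\ell_k$, and so $1/\rho_s\le2\ell_k$. By (6), $\mathbb EV_k\le4H$. Then (8) gives $\mathbb EW_k^2\le16H^2\le24\Lambda$.

Finally, $\rho_s\ge H/(K+1)$, (7) and (8) give $\sum_k\mathbb EW_k^2\le8(K+1)h\log(eK/h)\le15\Gamma$. This completes the proof of Proposition 3.2.

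**With a known composite effect.** Proposition 3.2 with $f(S)=\boldsymbol\epsilon_S$ gives $\mathbb E\hat{\boldsymbol\nu}_k=\boldsymbol\nu_k$. At a fixed node, $\boldsymbol\Delta_S(\mathbf c)-\mathbf u_S$ has second-moment matrix $M_S:=\boldsymbol\epsilon_S\boldsymbol\epsilon_S^\top+\Sigma_S$. Contexts are independent of probes, so for any fixed vector $\mathbf v$,
$$\operatorname{Var}\langle\hat{\boldsymbol\nu}_k,\mathbf v\rangle\le\mathbb E\big[W_k^2\,\mathbf v^\top M_S\mathbf v\big]/T.\tag{9}$$
For $\mathbf v=\boldsymbol\mu^*$ the quadratic form is at most $\beta^2+\sigma^2$, which proves (a).

**With an estimated composite effect.** Let $D:=\langle\hat{\boldsymbol\mu}',\hat{\boldsymbol\mu}\rangle$. We have $\mathbb ED=1$ and $\mathbb E\|\hat{\boldsymbol\mu}\|^2=1+\tau$. Conditioning on $\hat{\boldsymbol\mu}$ gives $\operatorname{Var}D\le(2+\tau)\sigma_*^2/T$, and Chebyshev's inequality bounds $\mathbb P(\mathcal E^c)$.

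On $\mathcal E$ we have $|\hat\phi_k-\phi_k|\le2|Y_k|$, where $Y_k:=\langle\hat{\boldsymbol\nu}_k-\phi_k\hat{\boldsymbol\mu}',\hat{\boldsymbol\mu}\rangle$. The vector $\mathbf z_k:=\boldsymbol\nu_k-\phi_k\boldsymbol\mu^*$ is orthogonal to $\boldsymbol\mu^*$, so
$$\mathbb E[Y_k\mid\hat{\boldsymbol\mu}]=\langle\mathbf z_k,\hat{\boldsymbol\mu}-\boldsymbol\mu^*\rangle.$$
For every node,
$$\mathbb E\,\hat{\boldsymbol\mu}^\top M_S\hat{\boldsymbol\mu}=\boldsymbol\mu^{*\top}M_S\boldsymbol\mu^*+\operatorname{tr}(M_S\Sigma^*)/T\le\eta^2.$$
The vectors $\hat{\boldsymbol\nu}_k$, $\hat{\boldsymbol\mu}'$ and $\hat{\boldsymbol\mu}$ are independent. Adding the conditional variance and the squared conditional mean, and using (9), we obtain
$$T\,\mathbb EY_k^2\le\eta^2\,\mathbb EW_k^2+(1+\tau)\sigma_*^2\phi_k^2+\sigma_*^2\|\mathbf z_k\|^2.$$
Since $\phi_k^2+\|\mathbf z_k\|^2=\|\boldsymbol\nu_k\|^2$, Proposition 3.2 gives (3) and (4).

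**Medians give confidence.** Under the conditions of (c), one readout misses $\phi_k$ by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, at least half of $n$ readouts do so with probability at most $e^{-n/8}$. A union bound over $k$ finishes the proof. □

## B PROOF OF THEOREM 4.1

Throughout, $K$ is sufficiently large and $\gtrsim$ hides universal constants. We bound the average error under a prior on models, so we may take the estimator to be deterministic.

### B.1 From guessing the next edit to a lower bound

**Middle nodes are individually unlikely.** Call a level $s$, or a node of size $s$, *middle* if $\sqrt K\le s\le K-\sqrt K$. There are at least $K/2$ middle levels.

Suppose the set $F$ of free edits has size at least $K/2$. Then $S_s\cap F$ is distributed as the intersection of $F$ with a uniform $s$-subset of $[K]$. That subset is a Bernoulli$(s/K)$ subset conditioned on its most likely size, an event of probability at least $1/(K+1)$. Every middle node $S$ therefore satisfies
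$$\mathbb P(S_{|S|}=S)\le(K+1)(1-K^{-1/2})^{K/2}\le p_*:=(K+1)e^{-\sqrt K/2}.\tag{10}$$

**Lemma B.1.** *Suppose at least $K/2$ edits are free, and let $J\subseteq[K]$. For each middle node, let $x_S\in[0,\infty)^K$ have Euclidean norm at most one and support in $J\setminus S$. Put $x_S=0$ at other nodes. If*
$$\Omega:=\sum_{s=0}^{K-1}\mathbb E\,x_{S_s}(\pi(s+1))\ge1,$$
*then every estimator with a budget as in Theorem 4.1(a) satisfies*
$$\sup_{\mathcal M(\beta,\sigma)}\sum_{k\in J}\mathbb E(\hat\phi_k-\phi_k)^2\ge\frac{\max\{\beta,\sigma\}^2\,\Omega^2}{704N}.$$

*Proof.* Put $A:=\max\{\beta,\sigma\}$ and $\gamma:=\beta/A$, so that $N\gamma^2\ge K$. All vectors below are restricted to $J$.

**The prior.** Let $\theta\in[-1,1]^J$ have independent coordinates with density $\frac{15}{16}(1-t^2)^2$, whose Fisher information is $10$. Given $\theta$, take independent signs $\xi_S$ with means
$$m_S(\theta):=-\tfrac\gamma2\sin\langle\theta,x_S\rangle.$$
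Set $\mathbf e(S,\mathbf c)=|S|/K+A\xi_S$ at middle nodes and $|S|/K$ elsewhere. If $\sigma\ge\beta$, each context has its own independent table of signs. If $\sigma<\beta$, one table is drawn as part of the prior and serves all contexts. In both cases the model lies in $\mathcal M(\beta,\sigma)$.

**The shares respond to $\theta$.** Let $\psi(\theta)$ be the shares of the game $|S|/K+A\,m_S(\theta)$. Since $x_{P_k\cup\{k\}}(k)=0$,
$$\partial_k\psi_k=\tfrac\beta2\,\mathbb E_\pi\big[x_{P_k}(k)\cos\langle\theta,x_{P_k}\rangle\big].$$
Also $\mathbb E_\theta\cos\langle\theta,x_S\rangle\ge1-\frac12\mathbb E_\theta\langle\theta,x_S\rangle^2\ge\frac12$. Hence $\mathbb E\sum_{k\in J}\partial_k\psi_k\ge\beta\Omega/4$.

**Each pass carries little information.** The likelihood of the transcript has one factor $(1+\xi m_S)/2$ for each newly revealed sign $\xi$. Given $\theta$ and the past, the gradient of the logarithm of this factor has mean zero and mean squared norm
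$$\|\nabla m_S\|^2/(1-m_S^2)\le\gamma^2/3.$$
Let $U$ be the gradient in $\theta$ of the log joint density of $\theta$ and the transcript. Its summands are orthogonal, so
$$\mathbb E\|U\|^2\le10K+N\gamma^2/3\le11N\gamma^2.$$
There are finitely many transcripts, and the prior density vanishes on the boundary of the cube. Integration by parts thus gives $\mathbb E\langle\hat\phi-\psi,U\rangle=\mathbb E\sum_k\partial_k\psi_k$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\phi-\psi\|^2\ge A^2\Omega^2/(176N).\tag{11}$$

**The true shares are close to $\psi$.** If $\sigma\ge\beta$, then $\phi=\psi$ and we are done. Otherwise
$$\phi_k-\psi_k=\beta\sum_{S\text{ middle}}w_S(k)(\xi_S-m_S),\qquad w_S(k):=\mathbb P(P_k\cup\{k\}=S)-\mathbb P(P_k=S).$$
Here $\sum_S|w_S(k)|\le2$, and $|w_S(k)|\le p_*$ at middle nodes by (10). As $N\le e^{\sqrt K/4}$ and $K$ is large,
$$\mathbb E\|\phi-\psi\|^2\le2Kp_*\beta^2\le\beta^2/(704N).$$
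The triangle inequality in $L^2$, (11) and $\Omega\ge1$ give the claim. □

### B.2 The hard orders

**Towers.** A *tower* consists of edits numbered $1,\dots,M$ and a set of integer *cuts*. We put $i\prec i'$ when some cut $t$ satisfies $i\le t<i'$. The cuts divide the tower into layers that must be completed in turn.

An edit is *available* at a node if it can be applied next. If a node contains $n$ edits of a tower and the next cut above $n$ is $n+i$, then at most $i$ edits of that tower are available.

Our orders are disjoint unions of towers and free edits. We draw the cuts independently for different towers, and in the end fix a choice for which $\Omega$ is at least its mean. The components are interleaved uniformly in $\pi$, with a law that depends only on their sizes. The interleaving is therefore independent of the cuts. It determines the number $n_j$ of edits of tower $j$ in $S_s$, and which component owns position $s+1$.

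**A common guessing rule.** At a given middle level we use a group of $L$ towers. Tower $j$ receives a number $y_j\in[0,1]$ that depends only on $n_j$ and its own cuts. We require that $y_j$ times its number of available edits is at most one. Set
$$x_S(k):=y_j\Big/\Big(\sum_{j'}y_{j'}\Big)^{1/2}$$
for available edits $k$ of tower $j$, and zero otherwise, with $0/0=0$. Then $\|x_S\|\le1$.

Condition on the interleaving, and let $q\ge1$. Suppose $\mathbb Ey_{j'}\le q/L$ throughout the group, and position $s+1$ belongs to a tower $j$ of the group with $\mathbb Ey_j\ge q/(2L)$. Independence and Jensen's inequality give
$$\mathbb E\,x_{S_s}(\pi(s+1))\ge\mathbb E\frac{y_j}{\sqrt{1+\sum_{j'\ne j}y_{j'}}}\ge\frac{q}{2L\sqrt{1+q}}\ge\frac{\sqrt q}{3L}.\tag{12}$$

**Layers give part (b).** Put
$$g:=\min\{h-1,\lfloor K/18\rfloor\},\qquad L:=\lfloor\sqrt{K/(2g)}\rfloor\ge3.$$
Take $L$ towers of $gL$ edits each. Together they hold between $K/8$ and $K/2$ edits, and the remaining edits are free. Tower $j$ has cuts $o_j+L\mathbb Z$, with $o_j$ uniform modulo $L$. The height is at most $g+1\le h$.

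Let $i_j$ be the distance from $n_j$ to the next cut above it. It is uniform on $[L]$, so $y_j:=1/i_j$ satisfies (12) with $q=H_L$. Each position belongs to a tower with probability at least $1/8$. Summing over middle levels, some choice of cuts has
$$\Omega\ge K\sqrt{H_L}/(48L).$$
Now $K^2/L^2\ge2gK\gtrsim hK$ and $H_L\gtrsim\log(eK/h)$, so $\Omega^2\gtrsim\Gamma$. Apply Lemma B.1 with $J=[K]$.

**Waists give part (a) for $h\ge3$.** Use the same formulas for $L$ and the tower sizes, now with $g:=\min\{\lfloor(h-1)/2\rfloor,\lfloor K/18\rfloor\}$. Give tower $j$ the cuts $\{o_j-1,o_j\}+L\mathbb Z$. The height is at most $2g+1\le h$. Each edit whose number is congruent to $o_j$ forms a layer by itself, and we call it a *waist*. The set $J$ of waists has size $gL\le K/(2L)$.

Let $y_j$ be the indicator of $n_j+1\equiv o_j\pmod L$. Then $x_S$ is supported on $J$, and (12) holds with $q=1$. Some choice of cuts has $\Omega\ge K/(48L)$, and so
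$$\Omega^2/|J|\gtrsim K/L\gtrsim\sqrt{hK}.$$
Apply Lemma B.1 and divide by $|J|$.

**Many scales give part (a) for $h=2$.** Put $L:=\lfloor K^{1/8}\rfloor$ and $r_0:=\lfloor\frac14\log_2K\rfloor$. For $r=1,\dots,r_0$, group $r$ has $L$ towers of $2^rL$ edits each. Every tower has a single cut $o_j$, uniform on $[2L]$. The towers hold at most $2\sqrt K$ edits, and the rest are free. The union $J$ of the bottom layers has size at most $2r_0L^2$.

Use group $r$ at the levels $K2^{-r-2}<s\le K2^{-r-1}$, and put $x_S=0$ at unused levels. These ranges are disjoint and consist of middle levels, and the $r$-th contains at least $K2^{-r-3}$ of them. Set $y_j:=1/(o_j-n_j)$ if $1\le o_j-n_j\le L$, and $y_j:=0$ otherwise. Given the interleaving, $\mathbb Ey_j\le H_L/(2L)$, with equality when $n_j\le L$.

Position $s+1$ belongs to group $r$ with probability $2^rL^2/K$. Given that it belongs to tower $j$ of this group, $n_j$ has mean at most $s2^rL/K\le L/2$. Hence $n_j\le L$ with probability at least $1/2$. By (12) with $q=H_L$, group $r$ contributes to the mean of $\Omega$ at least
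$$K2^{-r-3}\cdot\frac{2^rL^2}{2K}\cdot\frac{\sqrt{H_L}}{3L}=\frac{L\sqrt{H_L}}{48}.$$
For some choice of cuts, then, $\Omega^2/|J|\gtrsim r_0H_L\gtrsim\log^2(eK)$. Apply Lemma B.1 and divide by $|J|$.

In all three constructions $\Omega\ge1$ for large $K$, as the lemma requires. This proves (a) and (b).

### B.3 All shares at high confidence

**Each waist has its own nodes.** Use the towers with waists. Call tower $j$ *critical* at a node if $n_j\equiv o_j-1$ or $n_j\equiv o_j\pmod L$. For a waist $k$, let $\mathcal C_k$ be the set of middle nodes at which $k$ is available and no other tower is critical.

These classes are disjoint. The node $P_k$ lies in $\mathcal C_k$ or in no class. Since $L\ge3$, the node $P_k\cup\{k\}$ lies in no class.

Put $q_k:=\mathbb P(P_k\in\mathcal C_k)$. Summing over middle levels and averaging over the cuts,
$$\mathbb E\sum_kq_k\ge\frac K2\cdot\frac{gL^2}K\cdot\frac1L\Big(1-\frac2L\Big)^{L-1}\ge\frac{gL}{46},$$
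because $(1-2/L)^{L-1}\ge1/(3e^2)$. Fix cuts that attain this bound. There are $gL$ waists, so the set $J'$ of waists with $q_k\ge1/92$ has size
$$n\ge gL/92\gtrsim\sqrt{hK}.$$

**The shares reveal $n$ hidden signs.** Put $\gamma:=300\varepsilon/\beta\le1/2$ and draw $\theta$ uniformly from $\{\pm1\}^{J'}$. For $k\in J'$ and $S\in\mathcal C_k$, draw independent signs $\xi_S$ with mean $\gamma\theta_k$. The model equals $|S|/K+\beta\xi_S$ at these nodes and $|S|/K$ elsewhere. For $k\in J'$,
$$\phi_k-\frac1K=-\beta\sum_{S\in\mathcal C_k}\mathbb P(P_k=S)\,\xi_S.$$
Given $\theta$, the right side has mean $-\beta\gamma q_k\theta_k$, of absolute value greater than $3\varepsilon$. By (10) and Hoeffding's inequality, it deviates from this mean by more than $\varepsilon$ with probability at most
$$2\exp\big(-\varepsilon^2/(2\beta^2p_*)\big)\le\delta/K.$$
The last step uses the hypothesis of (c) and large $K$. An estimator as in (c) therefore identifies all of $\theta$ with probability at least $1-2\delta$.

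**Identifying them takes many passes.** Let $Z_k$ be the sum of the distinct signs revealed in $\mathcal C_k$, multiplied by $\log\frac{1+\gamma}{1-\gamma}$. Given the transcript, the $\theta_k$ are independent with means $\tanh(Z_k/2)$. The most likely value of $\theta$ has posterior probability $\prod_k(1+e^{-|Z_k|})^{-1}$.

By Markov's inequality, this product is at least $1-4\delta$ with probability at least $1/2$. On that event,
$$\sum_ke^{-|Z_k|}\le\frac{4\delta}{1-4\delta}\le5\delta\le\frac14.$$
Then every $\tanh(|Z_k|/2)$ is at least $3/5$, and Jensen's inequality gives $\sum_k|Z_k|\ge n\log(n/(5\delta))$.

Each newly revealed sign adds to $\sum_k\theta_kZ_k$ a term with conditional mean $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Consequently
$$3\gamma^2N\ge\mathbb E\sum_k\theta_kZ_k=\mathbb E\sum_kZ_k\tanh(Z_k/2)\ge\frac3{10}\,n\log\frac n{5\delta}.$$
Since $n\gtrsim\sqrt{hK}$ and $K$ is large, $\log(n/(5\delta))\gtrsim\log(K/\delta)$. Substituting the value of $\gamma$ proves (c). □
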